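\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\Ph}{\bm{\Phi}}

\begin{document}

\title{A Sharp Condition for Uniform Exponential Boundedness of Kalman Filtering With Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note analyzes a Kalman filter whose measurements travel over i.i.d.\ fading links, helped by relays that are configured to minimize the one step ahead expected error covariance. The system and measurement matrices are arbitrary, the process noise is nondegenerate, and the measurement noise variances are positive and bounded. We define a number $\Gamma$, independent of the noise covariances, and show that $\Gamma<1$ implies exponential boundedness, uniformly in the unstable part of the initial covariance. The condition is necessary for this uniform property to survive small optimization errors. It is also necessary for the exact minimizer to have the property, provided that the reception probabilities are continuously distributed and that a detectability condition holds, as it does for almost every system. The sufficient condition of Leong and Quevedo follows as a special case. In a two-sensor example the guaranteed range of the spectral radius grows by a factor of four, and better channels can destabilize the filter.
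\end{abstract}

\section{Introduction}
A Kalman filter that loses its measurements too often has an unbounded expected error covariance \cite{Sinopoli}. The critical loss rate has been found for non-degenerate systems \cite{MoSinopoli}, for general systems with i.i.d.\ losses \cite{ParkSahai}, for diagonalizable systems over Markov channels \cite{Rohr}, and for random measurement matrices \cite{Marelli}. In these works the loss process is given in advance and does not react to the error covariance.

Less is known when the estimator steers the network. For lossless links, \cite{Asghar} constructs a modified greedy schedule that is bounded whenever some schedule is. The existence of a stabilizing schedule is characterized in \cite{Liu} for separate processes whose sensors send local estimates. Assuming stabilizability, \cite{Hmedi} proves that rolling horizon policies are stable once the horizon is long enough. Relays and network coding were studied in \cite{QOA}, and then by Leong and Quevedo \cite{LQ}, who choose the relay operations by minimizing the one step ahead expected error covariance. Their main result \cite[Theorem V.2]{LQ} is that this rule gives an exponentially bounded filter if
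\begin{equation}
\label{old}
\|A\|^2\,\E\big[\Prob\big(s_k=0\mid \g_k,\ph^\sharp(\g_k)\big)\big]<1
\end{equation}
for some policy $\ph^\sharp$ that depends only on the channel gains $\g_k$. Here $s_k=0$ is the event that the measurement matrix recovered at time $k$ lacks full column rank. Condition (\ref{old}) is only sufficient, and it always fails for an unstable system with fewer sensors than states.

In this note we keep the rule of \cite{LQ} and replace (\ref{old}) by a condition $\Gamma<1$ that needs no assumption on $(A,C)$. The number $\Gamma$ balances the open loop growth of a covariance matrix against the probability that the rule fails to observe any part of it. For i.i.d.\ fading, nondegenerate process noise, and positive bounded measurement noise variances, we prove the following.
\begin{itemize}
\item If $\Gamma<1$, the filter is exponentially bounded, in the uniform sense of Definition \ref{def} and with any rate above $\Gamma$. This remains true if the minimization is slightly inexact (Theorem \ref{suff}).
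\item If $\Gamma\ge1$, uniform boundedness fails for some rule with arbitrarily small optimization error. With continuously distributed reception probabilities and almost every $(A,C)$, it fails for the exact rule (Theorem \ref{nec}).
\item In (\ref{old}) one may replace $\|A\|$ by the spectral radius, and may test the rank on the eigenvectors of one modulus at a time (Corollary \ref{cor}).
\end{itemize}
The threshold belongs to the rule: Section \ref{special} gives a system on which the rule diverges although a constant configuration is stabilizing. The main tool is Lemma \ref{key}, which shows that along every pattern of packet losses a large error covariance behaves, at most times, like that of a noise-free filter.

\section{System model}
We use the network of \cite{LQ}. The process and its $M$ scalar sensors are
\begin{equation*}
x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=C_ix_k+v_{i,k},\quad i\in\mathcal I\triangleq\{1,\dots,M\},
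\end{equation*}
with $x_k\in\mathbb R^n$. The initial state and all noise samples are independent and Gaussian. The noise $w_k$ has zero mean and covariance $Q>0$. The noise $v_{i,k}$ includes any quantization noise, and has zero mean and a deterministic variance $0<R_{i,k}\le\bar r$.\footnote{An upper bound is also needed for the constant in the drift inequality of \cite{LQ} to be finite. It excludes a quantizer whose range grows with an unstable state.} For $I\subseteq\mathcal I$ let $C_I\triangleq\mathrm{col}(C_i,\,i\in I)$ and $R_{I,k}\triangleq\mathrm{diag}(R_{i,k},\,i\in I)$, and let $C\triangleq C_{\mathcal I}$.

Let $\mathcal U$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus at least one. We assume $\mathcal U\neq\{0\}$, since otherwise the filter is always bounded. Let $S$ be the projection along $\mathcal U$ onto the stable invariant subspace. Negative powers of $A$ are taken on $\mathcal U$.

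Relay $l\in\{1,\dots,L\}$ can hear a nonempty set $\mathcal I_l$ of sensors. Its operation is a nonempty subset $\phi_l\subseteq\mathcal I_l$. If it receives all the packets in $\phi_l$ it sends their XOR, so a singleton means forwarding. A \emph{relay configuration} is $\ph=(\phi_1,\dots,\phi_L)$. Let $\gamma_i$, $\tilde\gamma_l$ and $\zeta_i^l$ indicate success on the links from sensor $i$ to the gateway, from relay $l$ to the gateway, and from sensor $i$ to relay $l$. The packet of relay $l$ arrives exactly when
\begin{equation}
\label{relay}
\tilde\gamma_l\prod_{i\in\phi_l}\zeta_i^l=1.
\end{equation}
We write $I_k$ for the set of measurements that the gateway can decode, by elimination over $\mathbb Z_2$, from the packets of time $k$.

The channel gains, collected in $\g_k$, are independent across links and i.i.d.\ in time. Given the gains, the links succeed independently. A link with gain $g$ and transmit power $u$ has reception probability $p(gu)$, where $p$ is continuous and increasing. The channels are independent of the process and the sensor noise, and the powers are fixed except in Remark \ref{power}. Let
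$$\pi(I|\g,\ph)\triangleq\Prob(I_k=I\mid\g_k=\g,\ \ph_k=\ph).$$
A \emph{policy} chooses $\ph_k$ from the initial covariance, the gains $\g_0,\dots,\g_k$ and the sets $I_0,\dots,I_{k-1}$.

\section{Kalman filter with relay configuration selection}
The prediction error covariance satisfies $P_{k+1}=\Psi_{I_k,k}(P_k)$, where
$$\Psi_{I,k}(P)\triangleq APA^\top+Q-APC_I^\top(C_IPC_I^\top+R_{I,k})^{-1}C_IPA^\top .$$
We will also use the noise-free map
$$\Psi^0_I(X)\triangleq AXA^\top-AXC_I^\top(C_IXC_I^\top)^\dagger C_IXA^\top,$$
where $\dagger$ denotes the pseudo-inverse. In the positive semi-definite order,
\begin{equation}
\label{gain}
\Psi_{I,k}(P)=\min_G\big[(A-GC_I)P(A-GC_I)^\top+GR_{I,k}G^\top+Q\big],
\end{equation}
and $\Psi_I^0$ is given by the same formula without the last two terms. Hence both maps are nondecreasing in the matrix and nonincreasing in $I$, and $\Psi_I^0\le\Psi_{I,k}$. For $X,P\ge0$ we also have
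\begin{align}
C_IX=0\ &\Rightarrow\ \Psi^0_I(X)=AXA^\top,\quad \Psi_{I,k}(X+P)=AXA^\top+\Psi_{I,k}(P),\label{blind}\\
C_IX\ne0\ &\Rightarrow\ \mathrm{rank}\,\Psi_I^0(X)<\mathrm{rank}\,X.\label{rank}
\end{align}
The empty set counts as satisfying $C_IX=0$. To see (\ref{rank}), write $\Psi^0_I(X)=AX^{1/2}(\Id-\Pi)X^{1/2}A^\top$, with $\Pi$ the orthogonal projection onto the range of $X^{1/2}C_I^\top$.

Put $V_k\triangleq\Tr P_k$ and $\kappa\triangleq\|A\|^2+1$. From $P_{k+1}\le AP_kA^\top+Q$ we get
\begin{equation}
\label{growth}
V_{k+1}\le\kappa\max\{V_k,\Tr Q\},\qquad \sup_k\|SP_kS^\top\|\le c_0(1+\|SP_0S^\top\|),
\end{equation}
with $c_0$ depending only on $A$ and $Q$. The one step ahead cost is
$$J_k(\ph)\triangleq\sum_I\pi(I|\g_k,\ph)\Tr\Psi_{I,k}(P_k).$$
We call a policy \emph{$\epsilon$-optimal} if $J_k(\ph_k)\le\min_{\ph}J_k(\ph)+\epsilon V_k$ at all times, and \emph{optimal} if this holds with $\epsilon=0$. The optimal policies are the rule of \cite{LQ}, with ties broken arbitrarily.

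\begin{definition}
\label{def}
The filter is \emph{uniformly exponentially bounded} with rate $\rho\in(0,1)$ if for every $b\ge0$ there are finite $\alpha,\beta$ such that
$$\E V_k\le\alpha\rho^kV_0+\beta$$
for all $k$ and all $P_0\ge0$ with $\|SP_0S^\top\|\le b$.
\end{definition}
This implies, for every $P_0$, the exponential boundedness considered in \cite{LQ}, where $\alpha$ and $\beta$ are only required to be finite. The drift inequality by which (\ref{old}) is proved there gives the uniform property as well.

\section{Comparison with a noise-free filter}
Let $X\ge0$ be nonzero with range in $\mathcal U$, and write $X^{(t)}\triangleq A^tX(A^t)^\top$ for its open loop orbit. Define
\begin{align*}
J^0(X,\g,\ph)&\triangleq\sum_I\pi(I|\g,\ph)\Tr\Psi^0_I(X),\\
\Ph_\epsilon(X,\g)&\triangleq\Big\{\ph:\ J^0(X,\g,\ph)\le\min_{\ph'}J^0(X,\g,\ph')+\epsilon\Tr X\Big\},\\
f_\epsilon(X)&\triangleq\E\Big[\max_{\ph\in\Ph_\epsilon(X,\g)}\ \sum_{I:\,C_IX=0}\pi(I|\g,\ph)\Big].
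\end{align*}
Thus $f_\epsilon(X)$ is the largest probability that a nearly optimal configuration delivers no information about $X$. It is unchanged when $X$ is scaled. Let $\mathcal X$ be the compact set of such $X$ with unit trace, and set
\begin{equation}
\label{Gamma}
\Gamma_T(\epsilon)\triangleq\sup_{X\in\mathcal X}\ \Tr X^{(T)}\prod_{t=0}^{T-1}f_\epsilon(X^{(t)}),\qquad
\Gamma\triangleq\inf_{\epsilon>0,\ T\ge1}\Gamma_T(\epsilon)^{1/T}.
\end{equation}
Formula (\ref{Gamma}) involves neither the noise covariances nor any iteration of the Riccati map. Note that $\Gamma_T(\epsilon)$ is nondecreasing in $\epsilon$ and that $\Gamma_{T+T'}(\epsilon)\le\Gamma_T(\epsilon)\Gamma_{T'}(\epsilon)$.

We first show that $\Gamma$ controls the noise-free filter. Splitting a trajectory at its rank drops is similar to the use of chains of kernels in \cite[Section 6]{Marelli}.

\begin{lemma}
\label{free}
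Let $\rho_1>\Gamma$. There exist $\epsilon\in(0,1)$ and $c<\infty$ with the following property. Suppose $Y_0\ge0$ has range in $\mathcal U$, $Y_{j+1}=\Psi^0_{I_j}(Y_j)$, and the policy satisfies $\ph_j\in\Ph_\epsilon(Y_j,\g_j)$ whenever $Y_j\neq0$. Then
$$\E\Tr Y_T\le c\,(T+1)^n\rho_1^T\Tr Y_0,\quad\forall T.$$
\end{lemma}
\begin{proof}
By (\ref{Gamma}) and submultiplicativity, there are $\epsilon\in(0,1)$ and $c'$ with $\Gamma_T(\epsilon)\le c'\rho_1^T$ for all $T\ge0$. Let $u_r(T)$ be the supremum of $\E\Tr Y_T$ over the stated policies and over $Y_0\in\mathcal X$ of rank at most $r$, with $u_0=0$. Let $j^*$ be the first $j$ with $C_{I_j}Y_j\ne0$. On $\{j^*\ge j\}$ we have $Y_j=Y_0^{(j)}$ by (\ref{blind}), so
$$\Prob(j^*\ge j)\Tr Y_0^{(j)}\le\Gamma_j(\epsilon).$$
At step $j^*$ the rank falls, by (\ref{rank}), and the trace is multiplied by at most $\kappa$. Therefore
$$u_r(T)\le\Gamma_T(\epsilon)+\kappa\sum_{j<T}\Gamma_j(\epsilon)\,u_{r-1}(T-j-1),$$
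and the claim follows by induction on $r\le n$.
\end{proof}

The true filter has no rank drops, since noise restores every direction. A large $V_k$ is also not enough to make the noise negligible. A sensor may see only a small component of the error that is correlated with a large one, and its value to the gateway then depends on the noise level. The next lemma shows that this situation is rare.

For a word $\sigma=(\sigma_0,\dots,\sigma_{j-1})$ of subsets of $\mathcal I$, let $\Psi_{\sigma,k}\triangleq\Psi_{\sigma_{j-1},k+j-1}\circ\dots\circ\Psi_{\sigma_0,k}$, and define $\Psi_\sigma^0$ likewise. The empty word gives the identity.

\begin{lemma}
\label{key}
Let $W\in\mathbb N$, $\eta,\delta\in(0,1)$ and $b\ge0$. There exist $K$ and $T_0$ such that the following holds for every sequence $\{I_k\}$, all variances $R_{i,k}\in(0,\bar r]$, every solution $\{P_k\}$ with $\sup_k\|SP_kS^\top\|\le b$, and every $T\ge T_0$. All but at most $\delta T$ of the times $0\le k<T$ are \emph{regular}, meaning that some $Y\ge0$ with range in $\mathcal U$ satisfies
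\begin{equation}
\label{regular}
0\le\Tr\Psi_{\sigma,k}(P_k)-\Tr\Psi^0_\sigma(Y)\le\eta V_k+K
\end{equation}
for all words $\sigma$ of length at most $W$.
\end{lemma}
\begin{proof}
Set $I_k=\emptyset$ for $k<0$, and define the subspace that has been unobserved for $d$ steps,
$$N(k,d)\triangleq\{x\in\mathcal U:\ C_{I_{k-j}}A^{-j}x=0,\ 1\le j\le d\}.$$
To each $d\ge1$ we will attach integers $m>2^{Md}$, $H=2md$ and $F\ge H+d$. The value of $m$ is fixed in Step 3, and that of $F=F(d)$ in Step 5. Neither depends on the sequences or on $T$. Since $F\ge H+d$,
\begin{equation}
\label{incl}
N(k,F)\subseteq A^{k-t}N(t,d),\qquad k-H<t\le k.
\end{equation}
Call $k$ \emph{$d$-good} if $k>F$ and equality holds in (\ref{incl}) for at least half of these $t$.

\emph{Step 1: for some $d$, most times are $d$-good.} We use a pigeonhole argument over scales, of the kind familiar from the regularity lemma \cite{Szemeredi}. Let $d_0=1$, $d_{i+1}=F(d_i)$ and $i_0=\lceil4n/\delta\rceil$. For each $k$, $\dim N(k,d_i)$ is nonincreasing in $i$ and lies in $[0,n]$. So some $d=d_i$ with $i<i_0$ satisfies
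$$\sum_{k=0}^{T-1}\big[\dim N(k,d)-\dim N(k,F)\big]\le\delta T/4 .$$
Shifting the first term gives, for each $0\le j<H$,
$$\sum_{k=0}^{T-1}\big[\dim N(k-j,d)-\dim N(k,F)\big]\le\delta T/4+nH .$$
By (\ref{incl}) the summands are nonnegative integers, and they vanish exactly when equality holds there. Averaging over $j$, at most $\delta T/2+2nH+F+1$ times fail to be $d$-good. As $d$ ranges over a fixed finite set, this is at most $\delta T$ for $T\ge T_0$. It remains to show that a $d$-good time $k$ is regular, with a constant $K$ that may depend on $d$.

\emph{Step 2: the matrix $Y$.} Let $N=N(k,F)$. The interval $(k-H,k]$ splits into $d$ residue classes modulo $d$, each of size $2m$. Hence it contains times $t_1<\dots<t_m$, congruent modulo $d$, with
$$N=A^{k-t_i}N(t_i,d).$$
The space $N(t,d)$ is determined by the word $(I_{t-d},\dots,I_{t-1})$. So $N$ lies in a finite family of subspaces that depends on $d$ and $H$ but not on $F$. Since $m>2^{Md}$, two of the $t_i$ have the same word, and thus
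\begin{equation}
\label{periodic}
A^rN=N\quad\text{for some }1\le r\le H.
\end{equation}
For $Z\ge0$ let $\mathcal B(Z)\triangleq\{Z^{1/2}u:|u|\le1\}$. This ellipsoid has support function $v\mapsto(v^\top Zv)^{1/2}$. Define $Y$ by $\mathcal B(Y)=\mathcal B(P_k)\cap N$; it is the shorted operator of \cite{AndersonTrapp}. Then $Y$ has range $N$, $Y\le P_k$, and $Z\le Y$ whenever $0\le Z\le P_k$ has range in $N$.

\emph{Step 3: an upper bound on $P_k$.} Fix $\eta_1>0$ with $((1+\eta_1)^2-1)\kappa^W\le\eta/2$. We show that if $m$ is large enough, then
\begin{equation}
\label{upper}
P_k\le(1+\eta_1)^2Y+K_1\Id,
\end{equation}
where $K_1$ does not depend on $F$. For a path $z=(z_1,\dots,z_k)$ let
$$e_j(z)\triangleq|R_{I_j,j}^{-1/2}C_{I_j}z_j|^2+|Q^{-1/2}(z_{j+1}-Az_j)|^2 .$$
Induction on $P_{j+1}=A(P_j^{-1}+C_{I_j}^\top R_{I_j,j}^{-1}C_{I_j})^{-1}A^\top+Q$ gives the classical minimum energy formula (see e.g.\ \cite{BertsekasRhodes})
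\begin{equation}
\label{energy}
x^\top P_k^{-1}x=\min_{z:\,z_k=x}\Big[z_1^\top P_1^{-1}z_1+\sum_{j=1}^{k-1}e_j(z)\Big].
\end{equation}
Take $x\in\mathcal B(P_k)$ and a minimizing path $z$, whose energy is at most one. We have $|Sz_1|^2\le b$ and $Sz_{j+1}=ASz_j+S(z_{j+1}-Az_j)$. Because $AS$ has spectral radius below one,
$$\sum_{j=1}^{k-1}\big(e_j(z)+|Sz_j|^2\big)\le c_1,$$
with $c_1$ depending only on $A$, $Q$ and $b$. The windows $[t_i-d,t_i-1]$ are disjoint and lie in $[1,k-1]$. So one of them, say $[t-d,t-1]$, contributes at most $c_1/m$ to this sum. Moreover,
$$\mathrm{dist}(z_t,N(t,d))^2\le c_2\sum_{j=t-d}^{t-1}\big(e_j(z)+|Sz_j|^2\big)$$
for some $c_2=c_2(d)$. Indeed, replace all variances by $\bar r$, which can only decrease the sum. Both sides are then positive semi-definite quadratic forms in $(z_{t-d},\dots,z_t)$, taken from a finite list, and the left side vanishes whenever the sum does.

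Now change the path from time $t$ onwards. Let $z'_j=z_j$ for $j<t$, let $z'_t$ be the point of $N(t,d)$ nearest to $z_t$, and let $z'_j=A^{j-t}z'_t$ for $j>t$. Then $z'_k\in N$, and so $e_j(z')=0$ for $t\le j<k$. Also
$$e_{t-1}(z')\le2e_{t-1}(z)+2\|Q^{-1}\|\,|z'_t-z_t|^2 .$$
The energy of $z'$ is therefore at most $1+(1+2\|Q^{-1}\|c_2)c_1/m$. We fix $m>2^{Md}$ so that this is at most $1+\eta_1$. By (\ref{energy}), $z'_k\in(1+\eta_1)^{1/2}\mathcal B(Y)$. Furthermore,
$$x-z'_k=A^{k-t}(z_t-z'_t)+\sum_{j=t}^{k-1}A^{k-1-j}(z_{j+1}-Az_j)$$
and $k-t<H$, so $|x-z'_k|\le c_3$ with $c_3$ independent of $F$. Passing to support functions,
$$(v^\top P_kv)^{1/2}\le\big((1+\eta_1)v^\top Yv\big)^{1/2}+c_3|v|,\quad\forall v.$$
Squaring gives (\ref{upper}) with $K_1=(1+1/\eta_1)c_3^2$.

\emph{Step 4: a lower bound on $Y$.} Let $\Pi_j$ be the orthogonal projection onto $A^{-j}N$, and let $c_Q>0$ be the least eigenvalue of $Q$. Then $Q\ge c_Q\Pi_j$, and $C_{I_{k-j}}$ vanishes on $A^{-j}N$ for $1\le j\le F$. Start from $P_{k-F+1}\ge Q$ and apply (\ref{blind}) at each step. This gives $P_k\ge c_Q\sum_{0\le j<F}A^j\Pi_j(A^j)^\top$. The right side has range in $N$, so Step 2 and (\ref{periodic}) give
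$$v^\top Yv\ge c_Q\sum_{0\le i<F/r}|(B^*)^iv|^2,\quad v\in N,$$
where $B^*$ is the adjoint of $B=A^r|_N$. All eigenvalues of $B^*$ have modulus at least one. Hence for $v\ne0$ the terms do not tend to zero, and the series diverges. The partial sums are continuous and nondecreasing, so the divergence is uniform on the unit sphere of $N$. There are finitely many pairs $(N,r)$. Thus, for any prescribed $\Lambda$, a large enough $F$ guarantees
\begin{equation}
\label{lower}
Y\ge\Lambda\Pi_0 .
\end{equation}

\emph{Step 5: proof of (\ref{regular}).} The left inequality follows from $Y\le P_k$ and monotonicity. For a word $\sigma$ of length $j\le W$, let
$$O=\mathrm{col}(C_{\sigma_0},C_{\sigma_1}A,\dots,C_{\sigma_{j-1}}A^{j-1}),\qquad G=A^jYO^\top(OYO^\top)^\dagger .$$
The matrix $\Psi^0_\sigma(Y)$ is the covariance of $A^j\xi$ given $O\xi$, for Gaussian $\xi$ with covariance $Y$. It therefore equals $(A^j-GO)Y(A^j-GO)^\top$. Use the same gain $G$ as a suboptimal estimator in the noisy system started from $P_k$. The noise accumulated in $j$ steps has bounded covariance, so (\ref{upper}) yields
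$$\Tr\Psi_{\sigma,k}(P_k)\le(1+\eta_1)^2\Tr\Psi_\sigma^0(Y)+K_2(1+\|G\|^2),$$
with $K_2$ independent of $F$. By (\ref{lower}), $OYO^\top\ge\Lambda O\Pi_0O^\top$, and these two matrices have the same range. Hence
$$\|G\|^2\le\kappa^W\|Y\|\,\|(OYO^\top)^\dagger\|\le\kappa^WK_3V_k/\Lambda ,$$
where $K_3$ is the maximum of $\|(O\Pi_0O^\top)^\dagger\|$ over the finitely many $\sigma$ and $N$. It too is independent of $F$. Choose $\Lambda$ with $\kappa^WK_2K_3/\Lambda\le\eta/2$, and then choose $F$ as in Step 4. Since $\Tr\Psi^0_\sigma(Y)\le\kappa^WV_k$, we obtain (\ref{regular}) with $K=K_2$.
\end{proof}

Lemma \ref{key} is deterministic. It therefore applies however the losses depend on the error covariance.

\section{Stability of optimal relay configuration selection}

\subsection{Sufficiency}
\begin{theorem}
\label{suff}
Let $\Gamma<\rho<1$. There is $\epsilon_0>0$ such that the filter is uniformly exponentially bounded with rate $\rho$ under every $\epsilon_0$-optimal policy, and in particular under every optimal policy.
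\end{theorem}
\begin{proof}
Fix $\Gamma<\rho_1<\rho_2<\rho$. Take $\epsilon$ and $c$ from Lemma \ref{free}, and put $\epsilon_0=\epsilon/2$. Choose $W$, and then $\eta$ and $\delta$, so that
\begin{equation}
\label{constants}
c(W+1)^n\rho_1^W+2\eta\,(1+4\kappa^W/\epsilon)\le\rho_2^W,\qquad \rho_2(\kappa/\rho_2)^\delta<\rho .
\end{equation}
Given the number $b$ of Definition \ref{def}, apply Lemma \ref{key} with the bound $c_0(1+b)$ from (\ref{growth}). We may take $K\ge\Tr Q$. Whether a time $k$ is regular depends only on $k$ and $P_k$.

Suppose first that $k$ is regular and $V_k\ge K/\eta$, and put $\Delta=2\eta V_k$. Start the noise-free filter from the matrix $Y_0=Y$ of (\ref{regular}), and drive it with the actual receptions: $Y_{j+1}=\Psi^0_{I_{k+j}}(Y_j)$. By (\ref{regular}),
\begin{align*}
&0\le V_{k+j}-\Tr Y_j\le\Delta, && j\le W,\\
&0\le J_{k+j}(\ph)-J^0(Y_j,\g_{k+j},\ph)\le\Delta, && j<W,\ \text{all }\ph.
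\end{align*}
As the policy is $\epsilon/2$-optimal, it follows that
$$J^0(Y_j,\g_{k+j},\ph_{k+j})\le\min_{\ph}J^0(Y_j,\g_{k+j},\ph)+\tfrac{\epsilon}{2}\Tr Y_j+2\Delta .$$
So $\ph_{k+j}\in\Ph_\epsilon(Y_j,\g_{k+j})$ as long as $\Tr Y_j\ge4\Delta/\epsilon$. If the latter fails for some $j<W$, then $\Tr Y_W\le4\kappa^W\Delta/\epsilon$. The other paths are covered by Lemma \ref{free}, applied to the policy that follows the actual one until such a failure and minimizes $J^0$ afterwards. Writing $\mathcal F_k$ for the history before $\g_k$ is drawn, we obtain from (\ref{constants})
\begin{equation}
\label{drift}
\E[V_{k+W}|\mathcal F_k]\le c(W+1)^n\rho_1^WV_k+4\kappa^W\Delta/\epsilon+\Delta\le\rho_2^WV_k .
\end{equation}

Now let $T\ge T_0$ and $V_0\ge\Tr Q$, so that $V_{k+1}\le\kappa V_k$ for all $k$. Move from time $0$ to time $T$ as follows. From time $k$, jump $W$ steps if $k$ is regular, $V_k\ge K/\eta$ and $k+W\le T$. Otherwise take a single step. Let $n_k$ be the number of single steps taken before reaching $k$. By (\ref{drift}),
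$$V_k\,\rho_2^{-k}(\rho_2/\kappa)^{n_k}$$
is a supermartingale along the visited times. If $V_k\ge K/\eta$ for all $k<T$, then $n_T\le\delta T+W$ by Lemma \ref{key}. If not, $V_T\le\kappa^TK/\eta$. Hence
$$\E V_T\le\rho_2^T(\kappa/\rho_2)^{\delta T+W}V_0+\kappa^TK/\eta .$$
By (\ref{growth}) this also holds when $V_0<\Tr Q$. By (\ref{constants}) we can fix $T$ so large that the coefficient of $V_0$ is at most $\rho^T$. The constants do not depend on the starting time, so
$$\E[V_{k+T}|\mathcal F_k]\le\rho^TV_k+\kappa^TK/\eta,\quad\forall k.$$
Iterating along multiples of $T$, and using (\ref{growth}) in between, completes the proof.
\end{proof}

\subsection{Necessity}
In (\ref{Gamma}), near ties between configurations are resolved unfavourably. We will see that they have no effect under the following assumptions.
\begin{itemize}
\item[(A1)] The reception probability of each link has a distribution without atoms.
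\item[(A2)] For every relay with $|\mathcal I_l|\ge2$, the pair $(A^r,C_{\mathcal I_l})$ is detectable for all $r\ge1$.
\end{itemize}
Assumption (A1) holds for Rayleigh fading with positive powers and strictly increasing $p$. Assumption (A2) holds for every $A$ if these matrices $C_{\mathcal I_l}$ have full column rank. In any network it holds for Lebesgue almost every $(A,C)$, because the observability determinant of each pair $(A^r,C_i)$ is a nonzero polynomial.

\begin{theorem}
\label{nec}
(a) For every $\epsilon>0$ there is an $\epsilon$-optimal policy under which uniform exponential boundedness with rate $\rho$ implies $\Gamma\le\rho$.

(b) If (A1) and (A2) hold, the same implication holds under every optimal policy. In that case an optimal policy makes the filter uniformly exponentially bounded if and only if $\Gamma<1$.
\end{theorem}
\begin{proof}
Fix $X\in\mathcal X$ and $T$, and let $P_0=sX$ with $s\to\infty$. Let $B_k$ be the event that $C_{I_t}X^{(t)}=0$ for all $t<k$. By (\ref{blind}), on $B_k$ we have $P_k=sX^{(k)}+\tilde P_k$, where $\tilde P_k\ge0$ does not depend on $s$ and takes finitely many values. Definition \ref{def} with $b=0$ thus gives
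\begin{equation}
\label{test}
\alpha\rho^T\ge\Tr X^{(T)}\,\liminf_{s\to\infty}\Prob(B_T).
\end{equation}
On $B_k$ we also have $s^{-1}\Tr\Psi_{I,k}(P_k)\to\Tr\Psi^0_I(X^{(k)})$. The lower bound is monotonicity, and the upper bound follows by inserting the noise-free gain for $X^{(k)}$ in (\ref{gain}). Hence, uniformly in $\g_k$ and $\ph$,
\begin{equation}
\label{limit}
J_k(\ph)/s\to J^0(X^{(k)},\g_k,\ph),\qquad V_k/s\to\Tr X^{(k)}>0 .
\end{equation}

(a) When $P_0=sX$ with $s>0$ and $X\in\mathcal X$, let the policy use a configuration attaining the maximum in $f_{\epsilon/2}(X^{(k)})$, provided that it is $\epsilon$-optimal for $J_k$. In all other cases let it minimize $J_k$. By (\ref{limit}), for large $s$ the first choice is made on $B_k$ for all $k<T$. Then $\Prob(B_T)=\prod_{t<T}f_{\epsilon/2}(X^{(t)})$. Taking the supremum over $X$ in (\ref{test}) gives $\alpha\rho^T\ge\Gamma_T(\epsilon/2)\ge\Gamma^T$ for all $T$. Hence $\rho\ge\Gamma$.

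(b) Define $\underline f(X)$ like $f_0(X)$, with the minimum over $\Ph_0(X,\g)$ in place of the maximum. Let $\underline\Gamma_T$ be the corresponding supremum in (\ref{Gamma}). There are finitely many configurations. So by (\ref{limit}), for each $\g_k$ and all large $s$, every minimizer of $J_k$ on $B_k$ lies in $\Ph_0(X^{(k)},\g_k)$. Fatou's lemma and (\ref{test}) give
\begin{equation}
\label{test2}
\alpha\rho^T\ge\underline\Gamma_T .
\end{equation}
By (A1), all links fail together with some probability $q_0>0$, and $\underline f\ge q_0$. We compare $\underline\Gamma_T$ with $\Gamma^T$ in three steps. Below, $l$ ranges over the relays with $|\mathcal I_l|\ge2$, since the others have no choice to make.

\emph{Step 1: uniqueness of minimizers.} Let $h$ be a nonincreasing function on the subsets of $\mathcal I$ such that
\begin{equation}
\label{useful}
\max_{i\in\mathcal I_l}\,[h(\emptyset)-h(\{i\})]\ge\theta'>0,\quad\forall l.
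\end{equation}
We claim that $\sum_I\pi(I|\g,\ph)h(I)$ has a unique minimizer for almost every $\g$. Let $h_{\ph}$ be the value of $h$ at the decoded set, viewed as a function of the link indicators. The cost of $\ph$ is the multi-affine extension of $h_{\ph}$, evaluated at the reception probabilities. A nonzero polynomial in independent atomless random variables is almost surely nonzero. So for almost every $\g$, all reception probabilities lie in $(0,1)$, and configurations of equal cost have equal $h_{\ph}$.

For such a $\g$, let $\ph$ be a minimizer. Suppose $h_{\ph}$ does not depend on $\tilde\gamma_l$, so that silencing relay $l$ leaves it unchanged. Let relay $l$ forward instead a sensor $i$ attaining the maximum in (\ref{useful}). This increases $h_{\ph}$ nowhere, and decreases it at the outcome where only $\zeta^l_i$ and $\tilde\gamma_l$ equal one. That contradicts minimality, so $h_{\ph}$ depends on $\tilde\gamma_l$. The links of relay $l$ enter only through the product (\ref{relay}). Hence $\phi_l$ is exactly the set of $i$ for which $h_{\ph}$ depends on $\zeta_i^l$. Thus $h_{\ph}$ determines the minimizer, which proves the claim.

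For fixed $\theta'$, the functions $h$ of this kind with values in $[0,\kappa]$ form a compact set. Let $\omega(\epsilon)$ be the supremum, over this set, of the probability that two different configurations are within $\epsilon$ of the minimum. If $h_j\to h$ and $\epsilon_j\to0$, then for almost every $\g$ this event fails for all large $j$. By dominated convergence, $\omega(\epsilon)\to0$ as $\epsilon\to0$.

\emph{Step 2: most points of an orbit satisfy (\ref{useful}).} The map $\tau(X)\triangleq X^{(1)}/\Tr X^{(1)}$ is continuous on $\mathcal X$. Consider the closed sets
$$D_\theta\triangleq\{X\in\mathcal X:\ \Tr(C_{\mathcal I_l}XC_{\mathcal I_l}^\top)\le\theta\text{ for some }l\}.$$
We claim that for every $\delta>0$ there are $\theta>0$ and $T_1$ such that each $\tau$-orbit segment of length $T\ge T_1$ visits $D_\theta$ at most $\delta T$ times.

If not, for each $j$ there is a segment of length at least $j$ that spends more than a fraction $\delta$ of its time in $D_{1/j}$. A weak limit point $\nu$ of the empirical measures of these segments is $\tau$-invariant (the Krylov--Bogolyubov argument). It satisfies $\nu(D_\theta)\ge\delta$ for all $\theta>0$, so $\nu(D_0)\ge\delta$. By Poincar\'e recurrence there are $l$ and a nonzero $x\in\mathcal U$ such that $|C_{\mathcal I_l}A^tx|^2=0$ for infinitely many $t\ge0$. The Skolem--Mahler--Lech theorem \cite{Lech} implies that a real linear recurrence sequence with infinitely many zeros vanishes on an infinite arithmetic progression, say $t_0,t_0+r,t_0+2r,\dots$. Then $A^{t_0}x$ is a nonzero vector of $\mathcal U$ that is unobservable for $(A^r,C_{\mathcal I_l})$. This contradicts (A2) and proves the claim.

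Since $A$ is invertible on $\mathcal U$, there is $c_4>0$ such that, for $X\in\mathcal X$ with $C_iX\neq0$,
$$\Tr\Psi^0_\emptyset(X)-\Tr\Psi^0_{\{i\}}(X)=\frac{|AXC_i^\top|^2}{C_iXC_i^\top}\ge c_4\,C_iXC_i^\top .$$
So for $X\notin D_\theta$, the function $h(I)=\Tr\Psi^0_I(X)$ satisfies (\ref{useful}) with $\theta'=c_4\theta/M$.

\emph{Step 3: comparison.} Outside $D_\theta$, Step 1 gives $f_\epsilon\le\underline f+\omega(\epsilon)\le(1+\omega(\epsilon)/q_0)\underline f$. On $D_\theta$ we have $f_\epsilon\le\underline f/q_0$. Hence, for $T\ge T_1$,
$$\Gamma^T\le\Gamma_T(\epsilon)\le(1+\omega(\epsilon)/q_0)^T\,q_0^{-\delta T}\,\underline\Gamma_T .$$
Let $\epsilon\to0$, use (\ref{test2}), take $T$th roots and let $T\to\infty$. This gives $\Gamma\le q_0^{-\delta}\rho$. As $\delta$ was arbitrary, $\Gamma\le\rho$. The last assertion follows on combining this with Theorem \ref{suff}.
\end{proof}

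Under (A1) and (A2), then, a value $\Gamma<1$ is exactly the infimum of the rates that the rule of \cite{LQ} achieves in Definition \ref{def}.

\begin{remark}
Theorem \ref{nec} concerns the uniform property. It does not assert that $\E V_k$ diverges from a fixed $P_0$ whenever $\Gamma\ge1$.
\end{remark}

\subsection{An explicit sufficient condition}
Let $\mu\ge1$ be the modulus of an eigenvalue of $A$. Let $E_\mu$ be the span of the real and imaginary parts of the eigenvectors whose eigenvalues have modulus $\mu$. Generalized eigenvectors are not included. Define
$$q_\mu\triangleq\E\Big[\min_{\ph}\ \sum_{I:\ E_\mu\cap\ker C_I\ne\{0\}}\pi(I|\g,\ph)\Big].$$

\begin{corollary}
\label{cor}
We have $\Gamma\le\max_\mu\mu^2q_\mu$. So every optimal policy makes the filter uniformly exponentially bounded if $\mu^2q_\mu<1$ for all such $\mu$.
\end{corollary}
\begin{proof}
Assume $\Gamma>0$, and let $\psi(X)\triangleq\E\min_{\ph}J^0(X,\g,\ph)$. By the noise-free form of (\ref{gain}) and Fatou's lemma, $\psi$ is upper semicontinuous on $\mathcal X$. By (\ref{blind}), $f_\epsilon(X)\Tr X^{(1)}\le\psi(X)+\epsilon$. With $\tau$ as in the previous proof, this gives
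$$\Gamma^T\le\max_{X\in\mathcal X}\prod_{t<T}\big(\psi(\tau^tX)+1/T\big).$$
Let $\nu$ be a weak limit point of the empirical measures of maximizing orbits. It is $\tau$-invariant, and $\int\log(\psi+\epsilon)\,d\nu\ge\log\Gamma$ for all $\epsilon>0$. By monotone convergence, $\int\log\psi\,d\nu\ge\log\Gamma$.

Let $\mathcal X_\mu$ be the set of $X\in\mathcal X$ with range in $E_\mu$. These sets are compact, disjoint and $\tau$-invariant. For any $X\in\mathcal X$, expand $A^tX^{1/2}$ by the Jordan form, and let $t^j\mu^t$ be the largest order of growth that occurs. The terms of this order have eigenvectors as their nonzero columns, and terms from different eigenvalues cannot cancel. Hence $\mathrm{dist}(\tau^tX,\mathcal X_\mu)\to0$. By invariance, $\nu$ is carried by $\bigcup_\mu\mathcal X_\mu$.

If $X\in\mathcal X_\mu$ and $C_I$ is injective on $E_\mu$, then $\Psi^0_I(X)=0$. So $\psi(X)\le q_\mu\Tr X^{(1)}$ on $\mathcal X_\mu$. On this set $\mu^{-2T}\Tr X^{(T)}$ stays between two positive constants, and invariance gives
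$$\int_{\mathcal X_\mu}\log\Tr X^{(1)}\,d\nu=\frac1T\int_{\mathcal X_\mu}\log\Tr X^{(T)}\,d\nu\ \to\ \nu(\mathcal X_\mu)\log\mu^2 .$$
Summing over $\mu$ yields $\log\Gamma\le\max_\mu\log(\mu^2q_\mu)$.
\end{proof}

Each $\mu$ is at most the spectral radius of $A$, and each $q_\mu$ is at most the expectation in (\ref{old}). Corollary \ref{cor} therefore contains condition (\ref{old}), even with the spectral radius in place of $\|A\|$.

\begin{remark}
\label{power}
The structure and finiteness of the set of configurations were used only in Theorem \ref{nec}(b). The other results hold when $\ph$ ranges over a compact metric space and $\pi$ is continuous in $\ph$. With $\Gamma$ and $q_\mu$ computed over this larger set, they cover the joint choice of configuration and transmit powers under a sum power constraint, as posed in \cite[Section VII]{LQ}.
\end{remark}

\section{A special case}
\label{special}
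We evaluate $\Gamma$ for the network of \cite[Section VI]{LQ}, which has two sensors and one relay whose links are error free. We take a two-dimensional process with $A=aU$, where $a\ge1$ and $U$ is a rotation, and $C=\Id$. The direct links have independent random loss probabilities $\ell_1,\ell_2$ with a common distribution. Let $\chi(u)\triangleq\E[\ell_1\mathbf 1\{\ell_1\le u\}]$.

For $X\in\mathcal X$ put $u_i=a^{-2}\Tr\Psi^0_{\{i\}}(X)$. Then $u_1\le X_{22}$ and $u_2\le X_{11}$, so $u_1+u_2\le1$. The costs are
$$a^{-2}J^0=\begin{cases}\ell_2u_1,&\text{forward sensor 1},\\ \ell_1u_2,&\text{forward sensor 2},\\ \ell_1\ell_2,&\text{XOR}.\end{cases}$$
The XOR operation is optimal when $\ell_1\le u_1$ and $\ell_2\le u_2$, and it delivers nothing with probability $\ell_1\ell_2$. If it lies in $\Ph_\epsilon$ and both $\ell_i$ exceed $\sqrt\epsilon$, then $\ell_i\le u_i+\sqrt\epsilon$ for $i=1,2$. Forwarding sensor 1 can miss $X$ only if $C_1X=0$. In that case $u_1=1$ and $u_2=0$, so it lies in $\Ph_\epsilon$ only if its miss probability $\ell_2$ is at most $\epsilon$. Sensor 2 is symmetric. For $\epsilon\le1$ we conclude that
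\begin{equation}
\label{sandwich}
\chi(u_1)\chi(u_2)\le f_\epsilon(X)\le\chi(u_1+\sqrt\epsilon)\,\chi(u_2+\sqrt\epsilon)+\sqrt\epsilon .
\end{equation}

First consider Rayleigh fading of unit mean, with unit powers and $p(x)=1-e^{-x}$. Then $\ell_i$ is uniform on $(0,1)$ and $\chi(u)=u^2/2$ on $[0,1]$. The product $\chi(u_1)\chi(u_2)$ is at most $1/64$. Equality holds at $X=\Id/2$, which is a fixed point of $\tau$. Hence
$$\Gamma=a^2/64 .$$
Theorem \ref{suff} gives stability for $a<8$, whereas both (\ref{old}) and Corollary \ref{cor} require $a<2$.

The value $8$ cannot be increased, even for a fixed initial condition. Take $P_0=Q=\Id$ and $R_{1,k}=R_{2,k}$. Until a measurement is decoded, $P_k$ is a multiple of $\Id$, and $\Tr\Psi_{I,k}(P_k)$ is a decreasing affine function of $|I|$. An optimal policy then uses XOR whenever $\ell_1,\ell_2<1/2$. Therefore $\E V_k\ge2(a^2/64)^k$, which diverges for $a>8$. Yet if $U\ne\pm\Id$, then $(A,C_1)$ is observable, and always forwarding sensor 1 keeps $P_k$ bounded for every $a$.

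Now weaken the direct links so that $\ell_i\ge0.6$ always. One of $u_1,u_2$ is at most $1/2$, so (\ref{sandwich}) gives $\Gamma=0$, and the filter is stable for every $a$. By \cite[Lemma IV.1]{LQ}, a better link never increases the one step ahead cost. We see that it can nevertheless destroy stability. Good direct links make XOR attractive, and XOR exposes the filter to steps in which nothing is decoded.

\section{Conclusion}
We have shown that one step ahead relay configuration selection over i.i.d.\ fading links, with nondegenerate noises and bounded measurement noise variances, gives a uniformly exponentially bounded Kalman filter when $\Gamma<1$. The condition is necessary for this property to survive small optimization errors, and under (A1) and (A2) it is necessary for the exact rule. Questions left open include the efficient computation of $\Gamma$ in general, the exact threshold from a fixed initial covariance, and fading that is correlated in time.

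\end{document}
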